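# The compression rates of the power sums of a universal probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the randomness of the power sum $Z_m(q)=\sum_s m(s)^q$ of a universal probability $m$ depends on the order $q$. At computable orders $q>1$, the compression rate is known to be $1/q$ for one universal probability and $1$ for another. We determine all possible behaviors. A positive function $D$ on the rationals $q>1$ is the compression rate of $Z_m(q)$ for some $m$ if and only if $1/D$ is concave, lies between $1$ and $q$, and is computable relative to the second jump $\emptyset''$. More generally, we characterize all pairs of lower and upper compression rate functions. Every such pair is realized by an $m$ that agrees with $2^{-K(s)}$ up to a factor as close to $1$ as desired. We also show how weak Chaitin $D$-randomness, for computable $D$, passes from one computable order to another.

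## I. Introduction

Algorithmic information theory measures the information in a finite binary string $s$ by its *program-size complexity* $K(s)$. The randomness of a real number is then graded by its *compression rate*, the limiting complexity per digit of its binary expansion.

Up to an additive constant, $K(s)$ equals $-\log_2 m(s)$ for any *universal probability* $m$. The choice of $m$ does matter, however, for the digits of the power sum
$$Z_m(q)=\sum_s m(s)^q .$$
Tadaki [12], [14] showed that for $m(s)=2^{-K(s)}$ this sum has compression rate $1/q$ at every computable $q>1$. If $1/q$ is read as a temperature, this is an instance of the central principle of his statistical mechanical interpretation of the theory [13]: temperature equals compression rate. In [14] he asked whether the same holds for every universal probability. He proved that $1/q$ is always a lower bound, and he constructed an $m$ whose power sums are random at all computable $q>1$. In [15] he characterized the possible values of $Z_m(q)$ at a single computable order. These results leave open what relation between order and compression rate holds for a general $m$.

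In this paper we determine that relation. We show the following.

(i) For every $m$, the reciprocal of the upper compression rate of $Z_m(q)$ is a concave function of the computable order $q>1$.

(ii) Four explicit conditions characterize the pairs of lower and upper compression rate functions. Every pair satisfying them is realized by an arbitrarily small relative perturbation of $2^{-K(s)}$. This is the main result, Theorem 7.

(iii) The same two functions give the lower and upper compression rates of $q$ itself whenever $q>1$ and $Z_m(q)$ is computable. They also give those of $Z_m(q)$ conditional on $q$, for almost every $q>1$.

(iv) Every computable concave $f$ with $1\le f(q)\le q$ is realized in the stronger sense of [14]: for some $m$, the sum $Z_m(q)$ is weakly Chaitin $1/f(q)$-random and $1/f(q)$-compressible at all computable $q>1$.

(v) For computable $D$, weak Chaitin $D$-randomness at one computable order $p>1$ forces an explicit degree of randomness at every other such order. In particular, the power sums of a given $m$ are random at all computable $q>1$ or at none.

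The comparison of the convergence of a left-computable real with that of a halting probability goes back to Solovay (see [8]). Quantitative forms of it appear in Bienvenu and Shen [4] and in Barmpalias and Downey [2]. We apply it to all orders at once, and Hölder's inequality then produces concavity. Result (ii) has a classical analogue in Barral's solution [3] of the inverse problem for the $L^q$-spectra of measures. That work concerns the size of power sums, whereas we are concerned with the complexity of their digits.

## II. Preliminaries

Finite binary strings are identified with natural numbers in the usual order, and $|s|$ is the length of $s$. For a real $\alpha$, the string $\alpha{\upharpoonright}n$ consists of the first $n$ bits of the fractional part of $\alpha$, in the expansion with infinitely many zeros. The same notation is used for prefixes of strings. We write $\log$ for $\log_2$. Constants in $O$-terms may depend on $m$, $q$ and other fixed data.

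The halting problem is $\emptyset'$, and its jump is $\emptyset''$. A real is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. A function $f\colon[1,\infty)\to\mathbb R$ is *lower-computable relative to* $A$ if
$$\{(q,r)\in\mathbb Q^2 : q\ge1,\ r<f(q)\}$$
is recursively enumerable (r.e.) in $A$. It is *upper-computable* relative to $A$ if $-f$ is lower-computable relative to $A$, and *computable* relative to $A$ if it is both.

### A. Algorithmic information theory

We refer to [6], [8] for background. We fix an optimal prefix-free computer, with complexity $K$ and conditional complexity $K(\cdot\mid\cdot)$. A *lower-computable semi-measure* is a nonnegative function on strings with uniformly left-computable values and sum at most $1$. It is a *universal probability* if it dominates every lower-computable semi-measure up to a constant factor. The function $2^{-K(s)}$ is a universal probability, and we put
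$$\theta=\sum_s2^{-K(s)}\in(0,1).$$

The *lower* and *upper compression rates* of a real $\alpha$ are
$$\dim\alpha=\liminf_{k\to\infty}\frac{K(\alpha{\upharpoonright}k)}k,\qquad \operatorname{Dim}\alpha=\limsup_{k\to\infty}\frac{K(\alpha{\upharpoonright}k)}k .$$
They equal the effective Hausdorff and packing dimensions of $\alpha$ [11], [1]. If they agree, their common value is the *compression rate*. The real $\alpha$ is *$D$-compressible* if $\operatorname{Dim}\alpha\le D$. It is *weakly Chaitin $D$-random* if $K(\alpha{\upharpoonright}k)\ge Dk-O(1)$, and for $D=1$ we simply say *random*.

We use the following known results.

**Theorem 1.**

(i) (Chaitin [7]) The real $\theta$ is random.

(ii) (Tadaki [14, Theorem 10]) There is a universal probability whose power sums are random at all computable $q>1$.

(iii) (Tadaki [12]; see [15, Theorem 2.8 and Lemma 5.1]) Let $D\in(0,1]$ be computable. A real $\alpha$ fails to be weakly Chaitin $D$-random if and only if there are uniformly r.e. families $\mathcal I_1,\mathcal I_2,\dots$ of rational intervals such that each $\mathcal I_c$ covers $\alpha$ and $\sum_{I\in\mathcal I_c}|I|^D\le2^{-c}$.

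In (iii) the intervals may be taken open or closed, since we can double their lengths and shift $c$.

### B. The settling time of $\theta$

For $s<t$, let $K_t(s)$ be the least length of a program of length at most $t$ that outputs $s$ within $t$ steps. Put $K_t(s)=\infty$ if there is no such program or if $s\ge t$. Define
$$\theta_t=\sum_s2^{-K_t(s)},\qquad \tau(n)=\min\{t:\theta_t\ge0.(\theta{\upharpoonright}n)\}.$$
The function $\tau$ is nondecreasing, and $\theta_t{\upharpoonright}n=\theta{\upharpoonright}n$ for all $t\ge\tau(n)$. Since $\tau(n)$ is computable from $\theta{\upharpoonright}n$, we have
$$K(\tau(n))\le n+O(\log n). \tag{1}$$
The next lemma collects standard facts; compare [4].

**Lemma 2.**

(i) There is a constant $c$ such that, for $n\ge2$, every $t$ with $K(t)\le n-c\log n$ satisfies $t<\tau(n)$.

(ii) For large $n$ we have $\tau(n)>2^{n^2}$, and $\tau(n')>\tau(n)$ for some $n'=n+O(\log n)$.

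(iii) If a computable nondecreasing sequence of rationals $\alpha_t$ converges to $\alpha$, then $\alpha-\alpha_{\tau(n)}\le2^{-n+O(\log n)}$.

(iv) The real $\theta$ computes $\emptyset'$.

*Proof.* If $t\ge\tau(n)$, then $\theta{\upharpoonright}n$ is computable from $t$ and $n$. Theorem 1 (i) gives $n\le K(t)+O(\log n)$, which proves (i). Part (ii) follows from (i), from $K(2^{n^2})=O(\log n)$, and from (1).

For (iii), take the largest multiple of $2^{-l}$ strictly below $\alpha$. The first stage at which $\alpha_t$ reaches it has complexity at most $l+O(\log l)$. By (i), this stage precedes $\tau(n)$ for a suitable $l=n-O(\log n)$.

For (iv), the halting time of the $n$th machine, if finite, has complexity $O(\log n)$. It is therefore less than $\tau(n)$ when $n$ is large. ∎

## III. The information content of a power sum

In this section we identify the information carried by the digits of a power sum. Fix a universal probability $m$ and write $Z=Z_m$. Choose a computable array of rationals $m_t(s)\ge0$, nondecreasing in $t$ and converging to $m(s)$, with $m_t(s)=0$ for $s\ge t$. For real $q\ge1$, put $Z_t(q)=\sum_sm_t(s)^q$ and
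$$R_t(q)=\frac{Z(q)-Z_t(q)}q=\sum_s\int_{m_t(s)}^{m(s)}x^{q-1}\,dx .$$
This remainder is positive, and it is nonincreasing in both $t$ and $q$. Hölder's inequality gives
$$R_t(\lambda p+(1-\lambda)q)\le R_t(p)^\lambda R_t(q)^{1-\lambda}\qquad(0\le\lambda\le1). \tag{2}$$

We measure the precision reached when $n$ bits of $\theta$ have settled:
$$g_n(q)=-\log R_{\tau(n)}(q),\qquad F_m(q)=\liminf_{n\to\infty}\frac{g_n(q)}n,\qquad G_m(q)=\limsup_{n\to\infty}\frac{g_n(q)}n .$$
Theorem 7 will show that $F_m$ and $G_m$ do not depend on the choice of $m_t$.

**Lemma 3.** The quantity $g_n(q)$ is concave in $q$ and nondecreasing in $n$. For each $q\ge1$,
$$n-O(\log n)\le g_n(q)\le qn+O(\log n).$$

*Proof.* Concavity is (2), and monotonicity is clear. The lower bound follows from $R_t(q)\le R_t(1)$ and Lemma 2 (iii). Since $m_t(t)=0$, we have $R_t(q)\ge m(t)^q/q$. For $t=\tau(n)$, universality and (1) give $m(t)\ge2^{-n-O(\log n)}$, and the upper bound follows. ∎

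Define
$$\kappa(q,k)=\min\{n\ge1:g_n(q)\ge k\}.$$
By Lemma 3, $\kappa(q,k)$ tends to infinity with $k$ and is at most $2k$ for large $k$. Moreover,
$$\liminf_{k\to\infty}\frac{\kappa(q,k)}k=\frac1{G_m(q)},\qquad\limsup_{k\to\infty}\frac{\kappa(q,k)}k=\frac1{F_m(q)}. \tag{3}$$
Indeed, for $n=\kappa(q,k)\ge2$ we have $g_{n-1}(q)<k\le g_n(q)$. So every limit point of $k/\kappa(q,k)$ lies in $[F_m(q),G_m(q)]$. Both endpoints are limit points, because
$$\kappa(q,\lfloor g_n(q)\rfloor)\le n<\kappa(q,\lfloor g_n(q)\rfloor+1).$$

The following theorem needs no computability assumption on $q$.

**Theorem 4.** Let $q>1$ be a real number, and let $n=\kappa(q,k)$. Each of the three strings
$$q{\upharpoonright}k,\qquad Z(q){\upharpoonright}k,\qquad\theta{\upharpoonright}n$$
can be computed from the other two and $O(\log k)$ additional bits.

*Proof.* We may assume that $k$ is large, and we include $k$ and $n$ in the additional bits. Fix rationals $a,b$ with $1<a<q<b$. For $x\in[a,b]$,
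$$-Z_t'(x)=\sum_{m_t(s)>0}m_t(s)^x\,|\ln m_t(s)|\le L,\qquad\text{where }L=\sup_{0<y\le1}y^{a-1}|\ln y|.$$
Since $m_t(0)\to m(0)\in(0,1)$, the same sum is bounded below by a positive constant for all large $t$. Thus $Z_t$ is bi-Lipschitz on $[a,b]$ for large $t$, with constants independent of $t$.

Suppose that $\theta{\upharpoonright}n$ is given. We compute $t=\tau(n)$, for which $0\le Z(q)-Z_t(q)\le q2^{-k}$. By evaluating or inverting $Z_t$, we pass from the first $k$ bits of either of $q$ and $Z(q)$ to an approximation of the other with error $O(2^{-k})$. A bounded number of extra bits then determines its first $k$ digits.

Suppose instead that $q{\upharpoonright}k$ and $Z(q){\upharpoonright}k$ are given. With a bounded number of further digits, we obtain rationals $x\in[q,b]$ and $z$ such that
$$L(x-q)\le2^{-k-2},\qquad Z(q)-2^{-k}\le z\le Z(q)-2^{-k-1}.$$
Then $Z(x)>z$, so we can find $t$ with $Z_t(x)>z$. Since $Z_t(q)\ge Z_t(x)$, we get
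$$R_t(q)<2^{-k}<R_{\tau(n-1)}(q).$$
Hence $t>\tau(n-1)$, and $\theta_t$ yields $\theta{\upharpoonright}(n-1)$. One more bit gives $\theta{\upharpoonright}n$. ∎

**Corollary 5.** For $q>1$, each of the following quantities equals $\kappa(q,k)+O(\log k)$:

(i) $K(Z(q){\upharpoonright}k)$, if $q$ is computable;

(ii) $K(q{\upharpoonright}k)$, if $Z(q)$ is computable;

(iii) $K(Z(q){\upharpoonright}k\mid q{\upharpoonright}k)$, for Lebesgue almost every $q$.

In each case the quantity divided by $k$ has lower limit $1/G_m(q)$ and upper limit $1/F_m(q)$.

*Proof.* Parts (i) and (ii) follow from Theorem 4 and $K(\theta{\upharpoonright}n)=n+O(\log n)$.

For (iii), fix $n$ and $k$. In any unit interval, the reals $q$ with $K(q{\upharpoonright}k\mid\theta{\upharpoonright}n)<k-3\log k$ have measure at most $k^{-3}$. By the Borel–Cantelli lemma, almost every $q$ avoids these sets for all large $k$ and all $n\le2k$. For such $q$, symmetry of information gives $K(\theta{\upharpoonright}n\mid q{\upharpoonright}k)=n+O(\log k)$ for $n\le2k$. Now apply Theorem 4.

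The last assertion is (3). ∎

Part (ii) is the counterpart, for an arbitrary universal probability, of the fixed point theorem on compression rate in [13]. It applies on a dense set of orders, since $Z$ is continuous and strictly decreasing.

## IV. The compression rates of the power sums

In this section we determine which pairs $(F_m,G_m)$ occur.

**Definition 6 (admissible pair).** A pair $(F,G)$ of real functions on $[1,\infty)$ is *admissible* if the following conditions hold.

(A1) $1\le F(q)\le G(q)\le q$ for all $q\ge1$.

(A2) $F$ is concave.

(A3) $G(\lambda p+(1-\lambda)q)\ge\lambda F(p)+(1-\lambda)G(q)$ for all $p,q\ge1$ and $\lambda\in[0,1]$.

(A4) $F$ is lower-computable and $G$ is upper-computable, relative to $\emptyset''$.

Condition (A3) says that a segment joining the graph of $F$ to the graph of $G$ never passes above the graph of $G$.

**Theorem 7 (main result).**

(i) For every universal probability $m$ there is a unique admissible pair $(F,G)$ such that, for all computable $q>1$,
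$$\operatorname{Dim}Z_m(q)=\frac1{F(q)},\qquad\dim Z_m(q)=\frac1{G(q)}. \tag{4}$$
This pair is $(F_m,G_m)$.

(ii) For every admissible pair $(F,G)$ and every rational $\varepsilon\in(0,1/2]$, there is a universal probability $m$ satisfying (4) for all computable $q>1$. It can be chosen so that $m(s)$ depends only on $K(s)$ and
$$(1-\varepsilon)2^{-K(s)}\le m(s)\le2^{-K(s)}\qquad\text{for all }s. \tag{5}$$

We first approximate admissible pairs by piecewise linear functions. We then prove a realization theorem with logarithmic precision, from which Theorem 7 follows.

### A. Approximation of admissible pairs

Let $\mathcal C$ be the set of concave functions $\varphi$ on $[1,\infty)$ with $1\le\varphi(q)\le q$. Every $\varphi\in\mathcal C$ is nondecreasing and $1$-Lipschitz. A *polygon* is a piecewise linear member of $\mathcal C$ with finitely many pieces and rational coefficients. Polygons are treated as finite objects.

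For $\varphi\in\mathcal C$ and integers $n\ge1$ and $j\ge0$, let $e(\varphi,n,j)$ be the least integer $e\ge0$ such that
$$n+e+j(x-1)\ge n\varphi(x)\qquad\text{for all }x\ge1, \tag{6}$$
or $\infty$ if there is none. It is nonincreasing in $j$. For polygons it is computable, including the value $\infty$.

**Lemma 8.**

(i) For $\varphi\in\mathcal C$, $n\ge1$ and $q\ge1$, there is $j\le n$ with
$$n+e(\varphi,n,j)+j(q-1)\le n\varphi(q)+q .$$

(ii) From $l\ge1$ one can compute a finite set $P_l$ of polygons such that every $\varphi\in\mathcal C$ is within $1/l$ on $[1,l]$ of some member of $P_l$.

(iii) If $(F,G)$ satisfies (A1)–(A3) and $q\ge1$, then some $\varphi\in\mathcal C$ satisfies $F\le\varphi\le G$ and $\varphi(q)=G(q)$. In particular, $G$ is nondecreasing and $1$-Lipschitz.

*Proof.* (i) The function $\varphi$ has a supporting line at $q$ of the form $1+b+a(x-1)$, with $0\le a\le1$ and $b\ge0$. Take $j=\lceil an\rceil$. Then $e(\varphi,n,j)\le\lceil bn\rceil$, and the inequality follows.

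(ii) Consider the lines $1+(e+j(x-1))/l^2$ with integers $0\le j\le l^2$ and $0\le e\le l^3$. Let $P_l$ consist of the pointwise minima of those sets of these lines that contain the line $x$. Apply (i) with $n=l^2$. It shows that the minimum of all these lines lying above $\varphi$ exceeds $\varphi$ by at most $1/l$ on $[1,l]$.

(iii) The set $H=\{(x,y):x\ge1,\ y\le F(x)\}$ is convex. So the convex hull $H'$ of $H$ and the point $(q,G(q))$ is the union of the segments joining this point to $H$. By (A3), every $(x,y)\in H'$ satisfies $y\le G(x)$. The function $\varphi(x)=\sup\{y:(x,y)\in H'\}$ therefore has the required properties. It follows that $G$ is a supremum of members of $\mathcal C$, which gives the last assertion. ∎

The next proof adapts the known representation of closed sets as sets of cluster points of sequences that are computable with one jump less; see [10], [5].

**Lemma 9.** For every admissible pair $(F,G)$ there is a $\emptyset'$-computable sequence of polygons $\psi_1,\psi_2,\dots$ such that, for all $q\ge1$,
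$$\liminf_j\psi_j(q)=F(q),\qquad\limsup_j\psi_j(q)=G(q).$$

*Proof.* A *constraint* is a condition $\psi(q)\ge r$ or $\psi(q)\le r$, with $q\ge1$ and $r$ rational. Call it *valid* if $r<F(q)$ in the first case, or $r>G(q)$ in the second. By (A4), validity is $\Sigma^0_2$ relative to $\emptyset'$. Pair each constraint with every possible witness for the existential quantifier. This gives a computable list $C_0,C_1,\dots$ of constraints and a set $W$, r.e. in $\emptyset'$, such that the valid constraints are exactly the $C_i$ with $i\notin W$.

*Accept* a pair $(l,\psi)$ with $\psi\in P_l$ if the following holds for every $i\le l$ whose constraint concerns a point of $[1,l]$: either $i\in W$, or $\psi$ satisfies $C_i$ up to an error of $1/l$. The set of accepted pairs is r.e. in $\emptyset'$.

If $\varphi\in\mathcal C$ and $F\le\varphi\le G$, then its approximation in $P_l$ from Lemma 8 (ii) is accepted for every $l$. This applies to $\varphi=F$, so infinitely many pairs are accepted. Using $\emptyset'$, list them without repetition as $(l_j,\psi_j)$. Since each $P_l$ is finite, $l_j\to\infty$.

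Each valid constraint is satisfied by $\psi_j$ up to $1/l_j$ for all large $j$. Hence
$$F\le\liminf_j\psi_j\le\limsup_j\psi_j\le G$$
at rational points. All these functions are $1$-Lipschitz, so the inequalities hold everywhere. Conversely, every $\varphi\in\mathcal C$ between $F$ and $G$ is the pointwise limit of a subsequence of $(\psi_j)$. Taking $\varphi=F$ and the functions of Lemma 8 (iii) gives the two equalities. ∎

**Lemma 10.** Let $\psi_1,\psi_2,\dots$ be a $\emptyset'$-computable sequence of polygons, and put $\psi_0\equiv1$. There is a total computable map $\rho\mapsto\chi_\rho$ from nonempty strings to polygons with the following properties.

(i) $\chi_{\theta\upharpoonright i}=\psi_{j(i)}$ for a function $j(i)$ tending to infinity.

(ii) For each $q\ge1$, the means $\frac1n\sum_{i=1}^n\chi_{\theta\upharpoonright i}(q)$ have the same lower and upper limits as $\psi_j(q)$.

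*Proof.* By Lemma 2 (iv), some oracle machine computes $j\mapsto\psi_j$ from $\theta$. Put $N_0=1$. For $j\ge1$, let $N_j$ be the least $N>jN_{j-1}$ such that the machine, on input $j$, outputs a polygon within $N$ steps using only $\theta{\upharpoonright}N$. Set $j(i)=j$ for $N_j\le i<N_{j+1}$.

For an arbitrary string $\rho$, run the same procedure with $\rho$ in place of $\theta$, searching only through $N\le|\rho|$. Let $\chi_\rho$ be the last polygon obtained, or $\psi_0$ if none is obtained. This map is total and computable, and it satisfies (i).

By (i), the limit points of the means lie between the lower and upper limits of $\psi_j(q)$. Since $N_{j+1}>(j+1)N_j$, the mean at $n=N_{j+1}-1$ differs from $\psi_j(q)$ by at most $q/(j+1)$. This proves (ii). ∎

### B. Construction of a universal probability

Suppose that we multiply the weight of every string of complexity $j$ by $1+2^{-u}$. If there are about $2^j$ such strings, the power sum grows by about $2^{-u-j(q-1)}$. The exponent is a linear function of $q$ whose slope and intercept we control. Every concave function is an infimum of linear functions, and this is what the next construction uses.

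**Theorem 11.** Let $\rho\mapsto\chi_\rho$ be a total computable map from nonempty strings to polygons, and let $\varepsilon\in(0,1/2]$ be rational. There is a universal probability $m$, depending only on $K(s)$ and satisfying (5), with an approximation $m_t$ for which
$$g_n(q)=\sum_{i=1}^n\chi_{\theta\upharpoonright i}(q)+O(\log n)\qquad\text{for each }q\ge1 .$$

*Proof.* Throughout the proof, $\sigma$ ranges over nonempty strings. Put
$$\Phi_\sigma=\sum_{i=1}^{|\sigma|}\chi_{\sigma\upharpoonright i}.$$
Then $\Phi_\sigma/|\sigma|$ is a polygon. If $\sigma$ extends $\rho$, then
$$|\sigma|-|\rho|\le\Phi_\sigma(q)-\Phi_\rho(q)\le q(|\sigma|-|\rho|). \tag{7}$$
Write $e(\sigma,j)=e(\Phi_\sigma/|\sigma|,|\sigma|,j)$ and define
$$w(\sigma,j)=\frac{2^{-|\sigma|-e(\sigma,j)}}{2|\sigma|^2},$$
where $2^{-\infty}=0$. These weights are nondecreasing in $j$, and $\sum_\sigma w(\sigma,j)\le\pi^2/12<1$. By (6),
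$$2^{-j(q-1)}w(\sigma,j)\le\frac{2^{-\Phi_\sigma(q)}}{2|\sigma|^2}. \tag{8}$$

*Definition of $m$.* Let
$$\gamma_j=\sum_{0.\sigma<\theta}w(\sigma,j),\qquad\gamma_{j,t}=\sum_{0.\sigma\le\theta_t,\ |\sigma|\le t}w(\sigma,j),$$
$$\mu_j=2^{-j}(1-\varepsilon+\varepsilon\gamma_j),\qquad\mu_{j,t}=2^{-j}(1-\varepsilon+\varepsilon\gamma_{j,t}).$$
The rationals $\mu_{j,t}$ are nondecreasing in $t$, converge to $\mu_j$, and lie in $[2^{-j-1},2^{-j}]$. In particular, they are nonincreasing in $j$. Set
$$m(s)=\mu_{K(s)},\qquad m_t(s)=\mu_{K_t(s),t},$$
with $m_t(s)=0$ if $K_t(s)=\infty$. Then $m_t(s)$ is computable, nondecreasing in $t$, and convergent to $m(s)$. The bounds (5) hold, so $m$ is a universal probability.

Fix $q\ge1$ and a large $n$. Put $t=\tau(n)$ and $\rho=\theta{\upharpoonright}n$. Call $\sigma$ *pending* if it occurs in the sum defining $\gamma_j$ but not in the sum defining $\gamma_{j,t}$. This does not depend on $j$. We must show that
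$$Z(q)-Z_t(q)=2^{-\Phi_\rho(q)+O(\log n)}.$$

*Upper bound.* If $K_t(s)\ne K(s)$, then $m(s)\le2^{-K(s)}\le2\,(2^{-K(s)}-2^{-K_t(s)})$. These strings together contribute at most
$$\bigl(2(\theta-\theta_t)\bigr)^q\le2^{q-qn}$$
to $Z(q)-Z_t(q)$.

If $K_t(s)=K(s)=j$, the mean value theorem and (8) give
$$m(s)^q-m_t(s)^q\le q\,2^{-jq}(\gamma_j-\gamma_{j,t})\le q\,2^{-K(s)}S,\qquad\text{where }S=\sum_{\sigma\text{ pending}}\frac{2^{-\Phi_\sigma(q)}}{2|\sigma|^2}.$$
These strings together contribute at most $qS$.

A pending string satisfies $|\sigma|>t$ or $\theta_t<0.\sigma<\theta$. Since $\Phi_\sigma(q)\ge|\sigma|$, the strings of the first kind contribute at most $\sum_{l>t}1/(2l^2)\le1/t$ to $S$. A string of the second kind satisfies $0.\rho<0.\sigma<0.\rho+2^{-n}$, so it properly extends $\rho$. There are $2^{l-n}$ extensions of length $l$, and each has $\Phi_\sigma(q)\ge\Phi_\rho(q)+l-n$ by (7). So the strings of the second kind contribute at most $2^{-\Phi_\rho(q)}$ to $S$.

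Now $\Phi_\rho(q)\le qn$, and $t>2^{n^2}$ by Lemma 2 (ii). Hence
$$Z(q)-Z_t(q)\le2^{q-qn}+\frac qt+q\,2^{-\Phi_\rho(q)}=O\bigl(2^{-\Phi_\rho(q)}\bigr).$$

*Lower bound.* By Lemma 2 (ii), there is $n'=n+O(\log n)$ with $\tau(n')>t$. Then $\sigma=\theta{\upharpoonright}n'$ is pending. By Lemma 8 (i) and (7), there is $i\le n'$ with
$$n'+e(\sigma,i)+i(q-1)\le\Phi_\sigma(q)+q\le\Phi_\rho(q)+O(\log n). \tag{9}$$

At least $2^i$ strings of length $i+1$ have complexity at least $i$, and all of them have complexity at most $i+O(\log n)$. So there is $j$ with $i\le j\le i+O(\log n)$ such that at least $2^{i-O(\log n)}$ strings have complexity exactly $j$. For each of them $m_t(s)\le\mu_{j,t}$, and therefore
$$m(s)^q-m_t(s)^q\ge\mu_j^q-\mu_{j,t}^q\ge2^{-(j+1)(q-1)}\,2^{-j}\varepsilon\,w(\sigma,j)\ge2^{-iq-O(\log n)}\,w(\sigma,i).$$
Summing over these strings and using (9), we obtain
$$Z(q)-Z_t(q)\ge2^{-i(q-1)-n'-e(\sigma,i)-O(\log n)}\ge2^{-\Phi_\rho(q)-O(\log n)}.\qquad∎$$

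*Proof of Theorem 7.* (i) Corollary 5 (i) gives (4) for $(F_m,G_m)$, and Lemma 3 gives (A1). Divide the inequality
$$g_n(\lambda p+(1-\lambda)q)\ge\lambda g_n(p)+(1-\lambda)g_n(q)$$
by $n$. Taking lower limits gives (A2). Passing to a subsequence along which $g_n(q)/n\to G_m(q)$ gives (A3).

The function $\tau$ is computable relative to $\emptyset'$, and so is $Z(q)$, uniformly in rational $q\ge1$. Hence $g_n(q)$ is computable relative to $\emptyset'$, uniformly in $n$ and rational $q$. Now $r<F_m(q)$ holds if and only if there are a rational $r'>r$ and an $N$ such that $g_n(q)\ge r'n$ for all $n\ge N$. This condition is $\Sigma^0_2$ relative to $\emptyset'$, hence r.e. in $\emptyset''$. The condition $r>G_m(q)$ is treated symmetrically, which proves (A4).

Uniqueness holds because both members of an admissible pair are continuous: $F$ belongs to $\mathcal C$, and Lemma 8 (iii) applies to $G$.

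(ii) Take the sequence of Lemma 9, convert it by Lemma 10, and apply Theorem 11. The resulting $m$ has $F_m=F$ and $G_m=G$. ∎

### C. Consequences

The characterization becomes simpler when only one rate function is prescribed.

**Corollary 12.** As $m$ ranges over the universal probabilities, the following hold.

(i) The functions $f$ with $f=F_m=G_m$ for some $m$ are exactly the members of $\mathcal C$ that are computable relative to $\emptyset''$.

(ii) The functions $F_m$ are exactly the members of $\mathcal C$ that are lower-computable relative to $\emptyset''$.

(iii) The functions $G_m$ are exactly the nondecreasing functions $G$, upper-computable relative to $\emptyset''$, such that $1\le G(q)\le q$ and $(G(q)-1)/(q-1)$ is nonincreasing for $q>1$.

*Proof.* For (i), conditions (A2) and (A3) coincide when $F=G$. For (ii), any such $F$ forms an admissible pair with $G(q)=q$.

The conditions in (iii) are necessary by (A4) and because $G_m$ is a supremum of members of $\mathcal C$. Conversely, they give
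$$G(\lambda p+(1-\lambda)q)\ge G(\lambda+(1-\lambda)q)\ge\lambda+(1-\lambda)G(q),$$
so $G$ forms an admissible pair with $F\equiv1$. ∎

Part (i) is the characterization stated in the abstract. Part (iii) shows that concavity can fail for the lower rate. An example is $G(q)=\max\{\min\{q,2\},(q+1)/2\}$.

We can also describe the orders at which temperature equals compression rate.

**Corollary 13.** For every universal probability $m$ there is $q_c\in[1,\infty]$ such that, for computable $q>1$, the sum $Z_m(q)$ has compression rate $1/q$ if and only if $q\le q_c$. Every computable $q_c\ge1$ occurs for an $m$ whose compression rate is $1/q_c$ at all computable $q>q_c$.

*Proof.* By (A1) and (4), the compression rate is $1/q$ exactly when $F_m(q)=q$. Since $F_m\in\mathcal C$, the solutions of this equation form a closed initial segment of $[1,\infty)$. For the second assertion, apply Corollary 12 (i) to $f(q)=\min\{q,q_c\}$. ∎

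## V. The degree of randomness of the power sums

In [14], a real has degree of randomness $D$ when it is both weakly Chaitin $D$-random and $D$-compressible. This is stronger than having compression rate $D$, since no logarithmic loss is allowed in the lower bound. In this section we prove a realization theorem and a transfer theorem at this precision.

**Theorem 14.** Let $f\in\mathcal C$ be lower-computable relative to $\emptyset'$; in particular, $f$ may be any computable member of $\mathcal C$. There is a universal probability $m$ such that, for every computable $q>1$, the sum $Z_m(q)$ is weakly Chaitin $1/f(q)$-random and $1/f(q)$-compressible.

*Proof.* The case $f\equiv1$ is Theorem 1 (ii). Otherwise concavity gives $f(q)>1$ for all $q>1$.

Using $\emptyset'$, enumerate the rational points strictly below the graph of $f$. Let $\psi_j$ be the least nondecreasing concave function on $[1,\infty)$ whose graph lies on or above $(1,1)$ and the first $j$ of these points. Then $\psi_j$ is a polygon, $\psi_j\le f$, and $\psi_j\to f$ pointwise. Take $\chi_\rho$ from Lemma 10, put $\delta_i=1/\lceil\sqrt i\,\rceil$, and apply Theorem 11 to the polygons
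$$\chi'_\rho=1+(1-\delta_{|\rho|})(\chi_\rho-1).$$

Fix a computable $q>1$. Since $\chi'_{\theta\upharpoonright i}(q)\to f(q)$, we have $g_n(q)/n\to f(q)$. So $Z_m(q)$ is $1/f(q)$-compressible. Moreover, for some $c>0$ and all large $n$,
$$g_n(q)\le nf(q)-(f(q)-1)\sum_{i=1}^n\delta_i+O(\log n)\le nf(q)-c\sqrt n .$$
Taking $n=\kappa(q,k)$ gives $\kappa(q,k)\ge k/f(q)+c'\sqrt k$ for some $c'>0$ and all large $k$. The term $c'\sqrt k$ absorbs the logarithmic error in Corollary 5 (i). ∎

The computability hypothesis is necessary at each individual order. If a left-computable real $\alpha$ has degree of randomness $D>0$, then $D=\inf_k(K(\alpha{\upharpoonright}k)+c)/k$ for some integer $c$. Hence $1/D$ is left-computable relative to $\emptyset'$.

The next theorem shows that the two monotonicity conditions of Corollary 12 (iii) hold without logarithmic loss. Its proof follows an approximation through the intervals of a test, in the manner of Kučera and Slaman [9].

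**Theorem 15.** Let $m$ be a universal probability, and let $p,q>1$ and $D\in(0,1]$ be computable. If $Z_m(p)$ is weakly Chaitin $D$-random, then $Z_m(q)$ is weakly Chaitin $E$-random, where
$$\frac1E=1+\Bigl(\frac1D-1\Bigr)\max\Bigl\{1,\frac{q-1}{p-1}\Bigr\}.$$
In particular, if $Z_m(p)$ is random for one computable $p>1$, then $Z_m(q)$ is random for every computable $q>1$.

*Proof.* We use the notation of Section III. Suppose first that $q\le p$. From $Z(q){\upharpoonright}k$ we can find $t$ with $R_t(q)\le2^{1-k}$. Since $R_t(p)\le R_t(q)$, this gives $Z(p)$ with error $O(2^{-k})$. Thus $K(Z(p){\upharpoonright}k)\le K(Z(q){\upharpoonright}k)+O(1)$, as required.

Now let $q>p$. Put $\lambda=(p-1)/(q-1)$ and $\eta=\lambda D/E$. Then
$$p=(1-\lambda)+\lambda q,\qquad(1-\lambda)D=1-\eta,\qquad0<\eta<1 .$$
Assume that $Z(q)$ is not weakly Chaitin $E$-random. Take families $\mathcal I_c$ of open intervals as in Theorem 1 (iii), with exponent $E$. Also take a computable nondecreasing sequence of rationals $z_t\le Z_t(q)$ converging to $Z(q)$.

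Fix $c$. At each stage $t$ we keep at most one *current* interval. We retain the current interval as long as it contains $z_t$. Otherwise we choose the earliest interval enumerated into $\mathcal I_c$ by stage $t$ that contains $z_t$, if there is one. Since $z_t$ is nondecreasing, each interval is current during at most one block of consecutive stages.

Some $I^*\in\mathcal I_c$ contains $Z(q)$. From some stage on there is therefore always a current interval, and every newly chosen interval is enumerated no later than $I^*$. Hence one interval eventually remains current forever.

Suppose that $I$ becomes current at stage $a$. Let $\Delta_I$ be the supremum of $Z_t(1)-Z_a(1)$ over its block. The blocks are disjoint, so $\sum_I\Delta_I\le1$. For each $x=2^i|I|^E$ with $i\ge0$ an integer such that $i=0$ or $x<2\Delta_I$, enumerate the interval
$$J=\bigl[Z_a(p),\ Z_a(p)+p\,x^{1-\lambda}|I|^\lambda\bigr].$$
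This enumeration is effective, uniformly in $c$, because $\Delta_I$ is approximated from below.

For the interval $I$ that remains current forever, $\Delta_I=R_a(1)$ and $R_a(q)\le|I|$. The least $x$ of the above form with $x\ge\Delta_I$ is among those used. By (2), the corresponding $J$ contains $Z(p)$.

For a fixed $I$, the numbers $|J|^D$ form a finite geometric progression with ratio $2^{1-\eta}$. Their sum is at most
$$C\,(|I|^E+2\Delta_I)^{1-\eta}\,(|I|^E)^\eta,$$
where $C$ depends on neither $I$ nor $c$. By Hölder's inequality,
$$\sum_J|J|^D\le C\Bigl(\sum_I(|I|^E+2\Delta_I)\Bigr)^{1-\eta}\Bigl(\sum_I|I|^E\Bigr)^\eta\le3C\,2^{-\eta c}.$$
Enlarge each $J$ to a rational interval of at most twice its length, and pass to a computable subsequence of the values of $c$. Theorem 1 (iii) then shows that $Z(p)$ is not weakly Chaitin $D$-random, a contradiction. ∎

For $q>p$ and $1/p\le D\le1$, the value of $E$ is optimal. To see this, apply Theorem 14 to the linear function through $(1,1)$ and $(p,1/D)$.

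## VI. Conclusion

We have characterized the lower and upper compression rates of the power sums of a universal probability at computable orders $q>1$. The law $1/q$ and the constant law $1$ of [14] are the two extremes. Among the laws that are computable relative to $\emptyset''$ and lie between them, concavity of the reciprocal is the only restriction.

For computable $q>1$, the Rényi expression $(\ln Z_m(q))/(1-q)$ and the Tsallis expression $(1-Z_m(q))/(q-1)$ are images of $Z_m(q)$ under computable, locally bi-Lipschitz maps. Their prefixes therefore have the same complexity as those of $Z_m(q)$, up to a constant, and Theorems 7, 14 and 15 apply to them unchanged. The entropy $S_q(m)$ of [14] also involves $Z_m(1)$ and is not covered by this remark.

One question remains at the precision of Section V. Theorem 14 assumes that $f$ is lower-computable relative to $\emptyset'$ uniformly in the order, whereas we have shown necessity only at each order separately. Future work may determine the exact condition.
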